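# Capacitated Assortment Optimization with a Multi-Level Nested Logit Choice Model: Quasi-Polynomial but Not Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer may offer at most $C$ of $N$ products, and customers choose according to a nested logit model with $d$ levels. An optimal assortment can be found in polynomial time when $d\le 2$, and for every $d$ when there is no capacity constraint. We classify the remaining cases. We give a geometric algorithm that uses $N^{O(d+\log m)}$ operations, where $m$ bounds the number of nests in a branch of the tree. Under the Exponential Time Hypothesis, we show that an exponent of order $\log m$ is necessary, already with three levels and all dissimilarity parameters equal to $1/2$. Under this hypothesis, the problem with any fixed number of levels $d\ge3$ is therefore neither polynomially solvable nor NP-hard. When the number of levels is part of the input, we prove that it is NP-hard.

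## 1. Introduction

Limits on shelf space or display positions force a retailer to choose a small assortment from a large catalog. When demand follows the multinomial logit (MNL) model, Rusmevichientong, Shen, and Shmoys (2010) show that this choice has a simple geometry. Each product is a line in the plane, and sweeping across the lines produces $O(NC)$ candidate assortments, one of which is optimal. They conclude with the expectation that this structure extends to the nested logit model, which allows similar products to be closer substitutes.

Two parts of this extension are known. The nested logit model is tractable with a capacity constraint if it has two levels, and with any number of levels if there is no capacity constraint. A natural application combines the two features. A customer decides whether to buy in a category, then picks a brand, and then picks a product, while all brands share one shelf. We show that this three-level problem lies strictly between the tractable and the NP-hard problems, under a standard complexity hypothesis.

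### 1.1 The Model

There are $N\ge2$ products. Product $i$ has marginal profit $w_i>0$ and preference weight $v_i>0$, and the no-purchase option has weight $v_0>0$. The products are the leaves of a rooted tree. Each internal node $j$ other than the root is a *nest*, with a dissimilarity parameter $\gamma_j\in(0,1]$.

The number of *levels* $d$ is the largest number of edges from the root to a product. Thus $d=1$ is the MNL model and $d=2$ is the standard nested logit model. Let $m\ge1$ be an upper bound on the number of nests in the subtree of any child of the root.

An assortment $S$ assigns a point $(V,W)$ to each product and each nest. Product $i$ receives $(v_i,v_iw_i)$ if $i\in S$, and $(0,0)$ otherwise. Nest $j$ adds the points of its children and applies the map

$$T_j(V,W)=\left(V^{\gamma_j},\,V^{\gamma_j-1}W\right),\qquad T_j(0,0)=(0,0). \tag{1}$$

The customer descends the tree, choosing each child with probability proportional to its value of $V$. The no-purchase option is available at the root. If $(V,W)$ is the sum of the points of the children of the root, then the expected profit is $f(S)=W/(v_0+V)$. For a capacity $C\le N$, our problem is

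$$(\textbf{Capacitated NL})\qquad Z^*=\max\left\{f(S):S\subseteq\{1,\ldots,N\},\ |S|\le C\right\}. \tag{2}$$

Because (1) involves fractional powers, we must specify the model of computation. In the *arithmetic model*, real arithmetic, comparisons, and powers have unit cost, and we seek an exact optimum. In the *bit model*, the input consists of rational data and a precision $b$ written in unary, and we seek a feasible $S$ with $f(S)\ge(1-2^{-b})Z^*$. We write $L$ for the length of this input. Our algorithm works in both models. Our lower bounds are in the bit model, so they also apply to any Turing machine that finds an exact optimum.

The *Exponential Time Hypothesis* (ETH) of Impagliazzo and Paturi (2001) states that, for some $\sigma>0$, no algorithm decides the satisfiability of 3-CNF formulas with $n$ variables in time $O(2^{\sigma n})$.

### 1.2 Contributions and Organization

The table summarizes the complexity of **Capacitated NL**.

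| Levels | Complexity | Source |
|---|---|---|
| $d=1$ | polynomial | Megiddo (1979); Rusmevichientong et al. (2010) |
| $d=2$ | polynomial | Feldman and Topaloglu (2015) |
| fixed $d\ge3$ | quasi-polynomial; exponent $\Theta(\log m)$ under ETH | Theorems 2.2 and 3.1 |
| unbounded $d$ | NP-hard | Theorem 4.1 |

In Section 2, we extend the sweep of lines to an arbitrary tree. Section 3 contains our main result, a matching lower bound for three levels. For every $r$, we encode a formula with $n$ variables using only $2^{O(n/r)}$ products and at most $8^r$ nests. The capacity of such an instance has only $O(n/r)$ bits, so the encoding must use each bit $r$ times. Section 4 treats an unbounded number of levels, and Section 5 discusses what remains open.

### 1.3 Literature Review

Talluri and van Ryzin (2004) introduce nondominated sets, which are the candidates generated by the sweep of Rusmevichientong et al. (2010). For two levels, Davis et al. (2014) solve the unconstrained problem, Gallego and Topaloglu (2014) allow a separate capacity in each nest, and Feldman and Topaloglu (2015) allow one capacity shared by all nests. Li et al. (2015) solve the unconstrained problem for any number of levels. The last two papers are the closest to ours. Lemma 2.1 is a geometric form of a concavity argument used in this line of work.

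Chen and Jiang (2019) study capacitated assortment and pricing decisions in the multi-level model. NP-hardness is known when products have general space requirements (Désir et al., 2022), when dissimilarity parameters exceed one (Davis et al., 2014), and when nests overlap (Le and Mai, 2023). Our instances have none of these features. To our knowledge, the complexity of (2) was open for every $d\ge3$.

Our methods also draw on parametric shortest paths. The halving recursion in Section 2 is due to Gusfield (1980), and Nikolova et al. (2006) use the resulting bound for quasi-convex maximization. Carstensen (1983) and Mulmuley and Shah (2001) construct many breakpoints by resolving a parameter one digit at a time, and we borrow this use of separated scales. Their graphs have a conservation equation at every vertex, whereas we have a single capacity constraint. Finally, we multiply numbers by evaluation and interpolation, following Toom (1963).

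## 2. An Algorithm Based on the Geometry of Lines

We associate with a point $(V,W)$ the line $\lambda\mapsto W-\lambda V$. Let $\mathcal P$ be a finite set that consists of the origin and of points with $V>0$ and $W\ge0$. Define

$$\operatorname{hull}(\mathcal P)=\left\{(V,W):0\le W\le W'\text{ for some }(V,W')\in\operatorname{conv}(\mathcal P)\right\}.$$

By separation, a point with $W\ge0$ belongs to $\operatorname{hull}(\mathcal P)$ if and only if its line lies nowhere above the upper envelope of the lines of $\mathcal P$. The following lemma shows that passing through a nest creates no new candidates.

**Lemma 2.1** (Nests Preserve Dominance)**.** *If $P\in\operatorname{hull}(\mathcal P)$, then $T_j(P)\in\operatorname{hull}(T_j(\mathcal P))$.*

*Proof.* We may assume that $\gamma=\gamma_j<1$ and that $P$ is not the origin. Fix $\lambda$, and let $z\ge0$ be the maximum of $W-\lambda V$ over $T_j(\mathcal P)$. Every point of $\mathcal P$ satisfies $W\le\lambda V+zV^{1-\gamma}$. The right side is concave in $V$, so $P$ satisfies the same inequality. Multiplying by $V^{\gamma-1}$ shows that the line of $T_j(P)$ is at most $z$ at $\lambda$. □

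Let $J$ be a set of sibling nodes. For an assortment of products below $J$, consider the line of the sum of the points of the nodes in $J$. A *table* for $J$ consists of lists $\mathcal A_0,\ldots,\mathcal A_C$. The list $\mathcal A_c$ contains one assortment for each piece of the upper envelope over all such assortments of size at most $c$. The *width* of a table is the length of its longest list.

Tables for two disjoint sets of siblings can be *merged*. For each split $c=c_1+c_2$, we overlay the breakpoints of the two envelopes and take the union of the two best assortments on each interval. We then compute the upper envelope over all splits. If the tables have widths $K_1$ and $K_2$, the merged table has width at most

$$(C+1)(K_1+K_2). \tag{3}$$

The *parts* of a node are its child nests, together with the set of its child products if there are any. Let $m_j$ be the number of nests in the subtree of nest $j$, including $j$. The *size* of a part is $m_j$ if it is nest $j$, and one if it is a set of products.

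**StaticNL**

**Inputs:** The tree, its parameters, and the capacity $C$.

**Description:**

1. For each part that is a set of products, sort the intersection points of the lines $v_i(w_i-\lambda)$ and the zero line. On each resulting interval and for each $c$, record the $c$ highest positive lines, or all positive lines if there are fewer. This is the sweep of Rusmevichientong et al. (2010).
2. Process the nests from the bottom up. At nest $j$, merge the tables of its parts along a binary tree in which a part of size $\mu$ has depth at most $\lceil\log_2(m_j/\mu)\rceil$. Apply $T_j$ to the listed points and recompute the envelopes.
3. At the root, choose one listed assortment from each part, with total size at most $C$, to maximize $f$.

**Output:** The union of the assortments chosen in Step 3.

The binary tree in Step 2 exists by Kraft's inequality, because the sizes of the parts sum to at most $m_j$.

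**Theorem 2.2** (Solution to **Capacitated NL**)**.** *StaticNL finds an optimal assortment with $N^{O(d+\log m)}$ operations in the arithmetic model. In the bit model, it solves the problem in time $N^{O(d+\log m)}L^{O(1)}$.*

*Proof.* Step 1 produces tables of width at most $(N+1)^2$. By Lemma 2.1, Step 2 produces a table for each nest. A table from Step 1 passes through at most $d-1$ nests. The logarithms in Step 2 telescope, so it takes part in at most $\log_2m+d-1$ merges. By (3), every table has width at most

$$K=m(N+1)^2(C+1)^{\log_2m+d-1}.$$

At the root, $f(S)\ge Z^*$ if and only if $W-Z^*V\ge Z^*v_0$. The left side is a sum over the parts. In an optimal assortment, we can therefore replace the $c$ products of each part by the best member of its list $\mathcal A_c$ at $\lambda=Z^*$. Thus Step 3 returns an optimum.

A linear objective can be maximized over the choices in Step 3 by a knapsack dynamic program, with a number of additions and comparisons that is polynomial in $N$ and $K$. Megiddo (1979) shows that if linear optimization over a set takes $p$ comparisons and $q$ additions, then a ratio of affine functions with a positive denominator can be optimized in $O(p(p+q))$ operations. All steps therefore take a number of operations that is polynomial in $N$ and $K$. Appendix A treats the bit model. □

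## 3. A Matching Lower Bound for Three Levels

The main result of this section shows that the term $\log m$ in Theorem 2.2 cannot be avoided by any algorithm.

**Theorem 3.1** (Three Levels Are Not Polynomially Solvable)**.** *Assume ETH. There are constants $\kappa>0$ and $m_0$ such that, for every fixed $m\ge m_0$, no algorithm solves **Capacitated NL** in time $O(L^{\kappa\log_2m})$ on instances with three levels, at most $m$ nests, and all dissimilarity parameters equal to $1/2$.*

The proof uses an intermediate problem, which we call **Quadratic Allocation**. An instance consists of $M$ groups, integer-valued functions $x_g$ and $y_g$ on $\{0,\ldots,\Delta\}$ for each group $g$, and an integer $0\le B\le M\Delta$, where $\Delta\ge1$. An *allocation* is a vector $(c_1,\ldots,c_M)\in\{0,\ldots,\Delta\}^M$ with sum $B$. Its *gap* is $Y-X^2$, where

$$X=\sum_g x_g(c_g),\qquad Y=\sum_g y_g(c_g).$$

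**Theorem 3.2** (Compressing a Formula)**.** *Fix an integer $r\ge1$. Given a 3-CNF formula with $n$ variables, we can construct in time $O(2^{18n/r})$ an instance of **Quadratic Allocation** with $M<8^r$, $\Delta=O(2^{17n/r})$, and entries of $O(n)$ bits, such that:*

*(a) Every allocation has a nonnegative gap.*

*(b) From an allocation with gap zero, we can read a satisfying assignment within the same time bound.*

*(c) Every satisfying assignment gives an allocation with gap zero, and different assignments give different values of $X$.*

Here and in Sections 3.1 to 3.3, the constants in $O(\cdot)$ may depend on $r$. The next lemma, proved in Appendix B, represents each group by one nest. The number of products offered in the nest determines $c_g$, and the curvature of a common parent nest produces the term $X^2$.

**Lemma 3.3** (From Allocations to Assortments)**.** *Consider an instance of **Quadratic Allocation** whose entries have absolute value at most $K\ge1$ and whose gaps are nonnegative. We can construct an instance of **Capacitated NL** with three levels, $M+1$ nests, $M(\Delta+1)$ products, and all $\gamma_j=1/2$, with the following property. If some allocation has gap zero, then every solution offers $c_g+1$ products in nest $g$, for an allocation $(c_g)$ with gap zero. The precision and the bit length of each parameter are $O(\log(2M\Delta K))$, and each parameter is computed with $O(1)$ arithmetic operations.*

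*Proof of Theorem 3.1.* Let $r=\lfloor(\log_2m)/3\rfloor\ge1$, so that $\log_2m\le6r$. Theorem 3.2 and Lemma 3.3 turn a formula into an instance with at most $m$ nests and length $L=O(2^{18n/r})$. We solve this instance and check whether the solution encodes a satisfying assignment. An algorithm as in the theorem would thus decide satisfiability in time $O(2^{18n/r}+2^{108\kappa n})$. This contradicts ETH when $\kappa=\sigma/108$ and $r\ge18/\sigma$. □

**Corollary 3.4** (Intermediate Complexity)**.** *Assume ETH. For each fixed $d\ge3$, **Capacitated NL** with at most $d$ levels is neither solvable in polynomial time nor NP-hard in the bit model.*

*Proof.* A polynomial algorithm would contradict Theorem 3.1 for large $m$. Since we may take $m\le dN$, Theorem 2.2 gives running time $L^{O(\log L)}$. NP-hardness would then yield a satisfiability algorithm with running time $2^{O(\log^2n)}$. □

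We now outline the proof of Theorem 3.2. We split the variables into blocks, and each group acts as a player who reports the values of a few blocks. The number $X$ is a weighted sum of the average reports. We design $Y$ so that $Y-X^2$ is essentially the variance of the reports on the first disputed block.

For this purpose, $Y$ must contain the cross products that appear in $X^2$, although no player knows all of the blocks. We use the digits of the equation $\sum_gc_g=B$ as counters, through which one player learns a sum of numbers sent by others. There are too few counters, so each is used $r$ times. The players are arranged so that the unwanted terms caused by this reuse can be canceled.

### 3.1 Players and Counters

Let $\Sigma$ be an alphabet of $2^r$ letters. For $k=1,\ldots,r$, let $t_k=2^{r-k}$. Set $t=t_1$ and $E=|\Sigma^t|$. These numbers depend only on $r$, and $E$ is even.

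**Blocks.** After adding $O(1)$ unused variables, we split the variables into $rE$ equal blocks $\ell=(k,i)$, where $k\in\{1,\ldots,r\}$ is the *layer* and $i\in\Sigma^t$. We number the blocks $1,\ldots,rE$, layer by layer. An assignment to a block is written as a polynomial with $E/2$ coefficients in $\{0,\ldots,Q-1\}$, where $Q\ge2$ is the power of two with

$$Q^{E^2}=2^{2n/r}. \tag{4}$$

Such a polynomial $P$ is determined by the integer $P(Q)$.

We also identify the strings $u\in\Sigma^t$ with the integers $1,\ldots,E$, and call them *points*. At each point, $0\le P(u)\le q$, where $q=QE^E$. The product of two of our polynomials has degree less than $E$. Lagrange interpolation therefore gives rational numbers $\beta_u$ of $O(n)$ bits such that, for all such $P$ and $P'$,

$$P(Q)P'(Q)=\sum_u\beta_uP(u)P'(u). \tag{5}$$

**Players.** A *player* $p$ is a nonempty set of at most three letters. Let $M_0$ be the number of players, and note that $M_0+1<8^r$.

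- Player $p$ *holds* block $(k,i)$ if one of the first $t_k$ letters of $i$ belongs to $p$.
- Player $p$ *watches* point $u$ in layer $k$ if one of the first $t_k$ letters of $u$ belongs to $p$. She then watches $u$ in all earlier layers as well.

A *report* of player $p$ specifies a polynomial $P_{p\ell}$ for each block $\ell$ that she holds. For these blocks, we set $s_p(\ell,u)=P_{p\ell}(u)$ at every point $u$. For each other block $\ell$, and each point $u$ that she watches in its layer, the report specifies a number $s_p(\ell,u)\in\{0,\ldots,q\}$. We allow only reports that satisfy every clause whose variables all lie in blocks held by $p$.

Given one report per player, block $\ell$ is *consistent* if its holders report the same polynomial $P_\ell$ and every defined value $s_p(\ell,u)$ equals $P_\ell(u)$. Any three blocks are held by the player formed from the first letters of their strings. Consequently, the profiles in which all blocks are consistent correspond exactly to the satisfying assignments.

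**Counters.** For $i,u\in\Sigma^t$, let $\langle i,u\rangle_k\in\Sigma^{2t}$ consist of the first $t_k$ letters of $i$, then the first $t_k$ letters of $u$, then the rest of $i$, and then the rest of $u$. For each address in $\Sigma^{2t}$, we have one *copy counter* and one *product counter*. The *owner* $o_j$ of counter $j$ is the one-letter player given by the first letter of its address.

The pair formed by a block $\ell=(k,i)$ and a point $u$ *uses* two counters:

- the copy counter $\langle i,u\rangle_k$, where its *senders* are the players who watch $u$ in layer $k$;
- the product counter $\langle u,i\rangle_k$, where its *senders* are the holders of $\ell$.

Each counter is used by exactly one pair in each layer.

**Example 3.5.** Let $r=2$ and $\Sigma=\{\mathsf A,\mathsf B,\mathsf C,\mathsf D\}$. The copy counter $\mathsf{ABCD}$ is used by block $(1,\mathsf{AB})$ with point $\mathsf{CD}$, and by block $(2,\mathsf{AC})$ with point $\mathsf{BD}$. Every sender of the second use contains the letter $\mathsf B$, and therefore holds the block of the first use.

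**Lemma 3.6** (Later Senders Know Earlier Uses)**.** *Suppose that $(\ell,u)$ uses counter $j$ in layer $k$. Let $p$ be the owner of $j$, or a sender on $j$ in a later layer. If $j$ is a copy counter, then $p$ holds $\ell$. If $j$ is a product counter, then $p$ watches $u$ in layers $1,\ldots,k$.*

*Proof.* The owner contains the first letter of the address. A sender in layer $k'>k$ contains one of the first $2t_{k'}\le t_k$ letters of the address. Write $\ell=(k,i)$. The first $t_k$ letters of the address are those of $i$ for a copy counter, and those of $u$ for a product counter. □

### 3.2 The Costs

Let $h_\ell$ be the number of holders of block $\ell$, and let $z_{p\ell}=P_{p\ell}(Q)$. For an integer $\omega$ chosen below, define

$$\eta_\ell=\omega^{-4^\ell},\qquad\epsilon_\ell=\eta_\ell^3,\qquad\text{so that}\quad\eta_{\ell+1}=\eta_\ell^4 .$$

If $(\ell,u)$ uses counter $j$, we define the *message* $s_{j\ell}(p)=s_p(\ell,u)$ and the *price*

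$$\phi_{j\ell}(p)=\begin{cases}-2\epsilon_\ell\,s_p(\ell,u),&\text{if $j$ is a copy counter},\\[1ex] \dfrac{2\eta_\ell\beta_u}{h_\ell}\displaystyle\sum_{\ell'<\ell}\eta_{\ell'}\,s_p(\ell',u),&\text{if $j$ is a product counter}.\end{cases}$$

By Lemma 3.6, both are defined for the owner of $j$ and for all later senders on $j$. The message is also defined for the senders of this use.

In the following sums, $(j,\ell,p)$ ranges over counters $j$, blocks $\ell$ that use $j$, and senders $p$ of that use. In $Y_3$, the index $\ell'$ ranges over blocks that use $j$. Let

$$X=\sum_\ell\frac{\eta_\ell}{h_\ell}\sum_{p\text{ holds }\ell}z_{p\ell},\qquad Y=Y_1+Y_2+Y_3,$$

where

$$\begin{aligned}
Y_1&=\sum_\ell\frac{\eta_\ell^2}{h_\ell}\sum_{p\text{ holds }\ell}z_{p\ell}^2+\sum_{(j,\ell,p):\,j\text{ product}}\phi_{j\ell}(o_j)\,s_{j\ell}(p),\\
Y_2&=\sum_{(j,\ell,p):\,j\text{ copy}}\epsilon_\ell\big(s_{j\ell}(p)-s_{j\ell}(o_j)\big)^2,\\
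Y_3&=\sum_{(j,\ell,p)}\left[\sum_{\ell'<\ell}\big(\phi_{j\ell'}(o_j)-\phi_{j\ell'}(p)\big)s_{j\ell}(p)+\sum_{\ell'>\ell}\phi_{j\ell'}(o_j)\big(s_{j\ell}(p)-s_{j\ell}(o_j)\big)\right].
\end{aligned}$$

Expand $Y$ and $X^2$ into individual terms, treating the $\eta$'s and $\epsilon$'s as variables. There are $O(1)$ terms, and their coefficients are at most $2^{O(n)}$ in absolute value for every profile. Let $G\ge Q^E$ be an integer of $O(n)$ bits that bounds the sum of these absolute values, and set $\omega=3M_0^2G$.

**Lemma 3.7** (The Gap Detects Inconsistency)**.** *If all blocks are consistent, then $Y=X^2$. Otherwise, $Y>X^2$.*

*Proof.* Let $\bar z_\ell$ and $\operatorname{Var}_\ell$ be the mean and the variance of $z_{p\ell}$ over the holders of $\ell$. Let $X_\ell=\sum_{\ell'\le\ell}\eta_{\ell'}\bar z_{\ell'}$.

Suppose that all blocks before $\ell$ are consistent. The prices of $\ell$ on product counters then involve only true values of the earlier polynomials. Applying (5) to each earlier polynomial and to the polynomial of each holder, we see that the terms of $Y_1$ indexed by $\ell$ sum to

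$$\eta_\ell^2\left(\bar z_\ell^{\,2}+\operatorname{Var}_\ell\right)+2\eta_\ell\bar z_\ell X_{\ell-1}=X_\ell^2-X_{\ell-1}^2+\eta_\ell^2\operatorname{Var}_\ell. \tag{6}$$

If all blocks are consistent, then (6) telescopes to $Y_1=X^2$, while $Y_2=Y_3=0$.

Otherwise, let $\ell^*$ be the first inconsistent block. Consider the terms of $Y_1$ indexed by $\ell>\ell^*$, the terms of $X^2-X_{\ell^*}^2$, and the terms of $Y_3$ with $\ell'>\ell^*$. Each has a factor $\eta$ or $\epsilon$ with index above $\ell^*$. Their total absolute value is therefore at most $G\eta_{\ell^*}^4$.

Now consider the terms of $Y_3$ with $\ell'\le\ell^*$. Those in the second inner sum vanish, because $\ell<\ell'\le\ell^*$ and so block $\ell$ is consistent. In the first inner sum, the two prices depend only on consistent blocks, and hence agree, unless $j$ is a copy counter and $\ell'=\ell^*$. Let $D$ be the sum of these exceptional terms, so that $|D|\le G\eta_{\ell^*}^3$. Writing $\eta=\eta_{\ell^*}$ and using (6), we obtain

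$$Y-X^2\ge\eta^2\operatorname{Var}_{\ell^*}+Y_2+D-G\eta^4 .$$

*Case 1: The holders of $\ell^*$ disagree.* The integers $z_{p\ell^*}$ are not all equal, so $\operatorname{Var}_{\ell^*}\ge1/M_0^2$. Since $Y_2\ge0$, the gap is at least $\eta^2(1/M_0^2-2G\eta)>0$.

*Case 2: The holders of $\ell^*$ agree.* By Lemma 3.6, both players in each term of $D$ hold $\ell^*$, so $D=0$. Since $\ell^*$ is inconsistent, some player reports a wrong value at a point that she watches. She is a sender on the corresponding copy counter, whose owner holds $\ell^*$. Thus $Y_2\ge\eta^3$, and the gap is at least $\eta^3(1-G\eta)>0$. □

### 3.3 Proof of Theorem 3.2

The quantity $X$ is a sum of functions of single reports. In $Y$, the only terms that involve two reports are products of an owner's price and a sender's message on the same counter. Each such product appears exactly once. It appears in $Y_1$ or $Y_2$ if the price and the message belong to the same block, and in $Y_3$ otherwise. Hence $Y$ is a sum of functions of single reports, plus

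$$\sum_jF_j\sum_{\ell\text{ uses }j}\phi_{j\ell}(o_j), \tag{7}$$

where $F_j$ is the sum of all messages sent on counter $j$. We have $0\le F_j\le R$, where $R=M_0rq$.

An *option* of a player is a report together with a guess $\widehat F_j\in\{0,\ldots,R\}$ for each counter that she owns. Replacing $F_j$ by $\widehat F_j$ in (7) makes both $X$ and $Y$ sums of functions of single options. These functions define the values $x$ and $y$ of each option.

To enforce correct guesses, we give each option a weight, written in base $2R+1$ with one digit for each of the $2E^2$ counters. Digit $j$ is the sum of the messages that the player sends on $j$, plus $R-\widehat F_j$ if she owns $j$. When we add one weight per player, digit $j$ of the sum is $F_j+R-\widehat F_j\in[0,2R]$, so there are no carries. All guesses are therefore correct if and only if the total weight is the number $B_0$ whose digits all equal $R$. By (4), all weights are $O(2^{4n/r})$.

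We next count the options. In layer $k$, a player holds at most a fraction $3t_k/2^r$ of the blocks, and watches at most the same fraction of the points. Since $\sum_kt_k<2^r$, her report contains at most $3E$ polynomials and at most $3E^2$ further numbers. She therefore has at most

$$J=Q^{3E^2/2}\,(q+1)^{3E^2}\,(R+1)^{2E^2}=O\left(2^{13n/r}\right)$$

options.

It remains to make the weights of each player distinct. Give her options distinct indices in $\{0,\ldots,J-1\}$. Multiply each weight by $M_0J$ and add the index. Introduce one more group, with weights $0,\ldots,M_0J-1$ and with $x=y=0$. Set

$$B=B_0M_0J+M_0J-1,\qquad\Delta=(2R+1)^{2E^2}M_0J=O\left(2^{17n/r}\right).$$

The indices and the weight of the extra group sum to less than $2M_0J-1$. A choice of options can therefore be completed to total weight $B$ if and only if its original weights sum to $B_0$.

Let $x_g(c)$ and $y_g(c)$ be the values of the option of weight $c$ in group $g$. Multiply every $x$ by a common denominator of all the values, and every $y$ by its square. This gives integers of $O(n)$ bits and preserves the sign of the gap. Let $K$ bound their absolute values. If group $g$ has no option of weight $c$, set $x_g(c)=0$ and $y_g(c)=(MK)^2+MK+1$, where $M=M_0+1$. Any allocation that uses such an entry has a positive gap.

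Parts (a) and (b), and the first claim of (c), now follow from Lemma 3.7. Before scaling, a consistent profile has $X=\sum_\ell\eta_\ell P_\ell(Q)$. Since $P_\ell(Q)<G$ and $\eta_{\ell+1}\le\eta_\ell/(3G)$, this number determines the assignment. Finally, there are $O(2^{17n/r})$ entries, and each takes time polynomial in $n$. □

### 3.4 The Number of Nondominated Sets

The construction also shows, without any complexity hypothesis, that the short candidate list of the MNL model has no analogue for the nested logit model. The proof appears at the end of Appendix B.

**Corollary 3.8** (Long Candidate Lists)**.** *For each fixed $r$, there are two-level instances with fewer than $8^r$ nests and arbitrarily large $N$ for which the function $\lambda\mapsto\max_{|S|\le C}(W-\lambda V)$ at the root has $\Omega(N^{r/17})$ pieces.*

With two levels, an algorithm can search this envelope without listing it, as in Step 3 of StaticNL. Theorem 3.1 shows that one further nest removes this shortcut.

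## 4. An Unbounded Number of Levels

The dependence on $d$ in Theorem 2.2 cannot be removed either, under ETH. Our reduction writes a square as a sum of prefix products, as in the half-product functions of Badics and Boros (1998).

**Theorem 4.1** (Deep Trees Are NP-Hard)**.** ***Capacitated NL** is NP-hard, even when the nests form a chain.*

*Proof.* We reduce from Subset Sum, with positive integers $a_1,\ldots,a_n$ and target $0\le t\le\sum_ia_i$. Let $H=n+\sum_ia_i$. In this proof, $O(\cdot)$ hides fixed polynomials in $H$. We choose $\rho$ and then $\delta$ as sufficiently small inverse powers of $H$, and set $\epsilon=\delta^2$.

There are products $1,\ldots,2n$ and one anchor product. Nest $1$ contains the anchor and product $1$. For $j\ge2$, nest $j$ contains nest $j-1$ and product $j$. Nest $2n$ is the only child of the root.

Let $\alpha_{2i-1}=\xi_{2i-1}=a_i$, $\alpha_{2i}=1$, and $\xi_{2i}=0$. The anchor has weight $1$ and profit $3$. Set $C=n+1$, $v_0=n+2$, and

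$$\gamma_j=1-\epsilon\alpha_j,\qquad v_j=\delta(1+\rho\xi_j),\qquad v_j(w_j-1)=1+\epsilon\delta y_j,$$

where the numbers $y_j=O(1)$ are specified below.

Let $z_j$ indicate that product $j$ is offered, and define $c_j=\sum_{i\le j}z_i$ and $X_j=\sum_{i\le j}\xi_iz_i$. Let $\widehat V_j$ be the total weight of the children of nest $j$. By (1), a nonempty nest $j$ multiplies $W-V$ by $\widehat V_j^{-\epsilon\alpha_j}$, and it has $\delta\le\widehat V_j\le2$. At the root,

$$f(S)-1=\frac{W-V-v_0}{v_0+V}.$$

Unless $S$ consists of the anchor and exactly $n$ other products, we have $W-V\le n+1+O(\delta)$, and so $f(S)\le1-1/(2n+8)$. For the remaining assortments, $\widehat V_j=1+\delta(c_j+\rho X_j)+O(\epsilon)$. Expanding to first order gives

$$f(S)=1+\frac{\epsilon\delta}{n+3}\left[\sum_jy_jz_j-F(z)+O(\delta)\right],\qquad F(z)=\sum_j\alpha_j(2+c_j)(c_j+\rho X_j). \tag{8}$$

Let $e_j=c_j-j/2$, and define

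$$\psi(z)=\sum_j\alpha_je_jX_j+\frac12\sum_ia_i\left(X_{2i-1}-a_iz_{2i-1}\right)-tX_{2n}+\frac{t^2}{2}.$$

The function $F-\sum_j\alpha_je_j^2-\rho\psi$ is affine in $z$. Let $y_j$ be its coefficient on $z_j$. Up to a constant and the error $O(\delta)$, the bracket in (8) is then $-\sum_j\alpha_je_j^2-\rho\psi(z)$.

The sum $\sum_j\alpha_je_j^2$ equals $\sum_ia_i/4$ if exactly one product is offered from each pair $\{2i-1,2i\}$, and it is larger by at least one otherwise. Since $\psi=O(1)$, these balanced assortments beat all others when $\rho$ is small. For a balanced assortment, $e_{2i}=0$ and $e_{2i-1}=z_{2i-1}-1/2$, so

$$\psi(z)=\frac12\Big(\sum_ia_iz_{2i-1}-t\Big)^2 .$$

Choose $\delta$ so that the error in the bracket is below $\rho/8$. If some subset sums to $t$, its assortment beats every assortment that does not encode such a subset by at least $\epsilon\delta\rho/(4n+12)$. The data have $O(\log H)$ bits with an absolute constant, and a precision of the same order suffices. □

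## 5. Extensions and Future Work

We have classified **Capacitated NL** by its number of levels. Theorem 3.2 applies to other objectives that have curvature in one aggregate. For example, allocations are paths in a layered graph. Give the arc that represents $c_g=c$ variance $M+\delta x_g(c)$ and mean $1-\delta x_g(c)/(2M)+\delta^2y_g(c)/(8M^3)$. The mean plus the standard deviation of a path is then

$$2M+\frac{\delta^2(Y-X^2)}{8M^3}+O\left(\delta^3|X|^3\right).$$

Taking $\delta$ small shows that, under ETH, minimizing this quantity over paths has no exact polynomial algorithm.

Several questions remain. Our bounds determine the order of the exponent for each fixed $m$, but the constants are far apart. We do not know whether $N^{\Theta(\log N)}$ time is needed when $m$ grows with $N$, or whether the exponent must be linear in $d$. Our lower bounds also rely on small differences in profit. They do not rule out approximation schemes or efficient learning policies with low regret.

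## A. Proof of Theorem 2.2 in the Bit Model

Call two points *$\eta$-close* if each coordinate of one is within a factor $e^{\eta}$ of the same coordinate of the other. Let $\epsilon=2^{-b-d-2}$. Whenever StaticNL applies a map $T_j$, it stores a dyadic point that is $\epsilon$-close to the result. All other operations are performed exactly on stored points. Nonzero coordinates lie between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$, so each operation takes time polynomial in $L$. The bound on the width is unchanged.

We maintain two properties of each table, for an error $\eta$ that is initially zero.

1. Each stored point is $\eta$-close to the true point of its assortment.
2. The true point of each assortment of size at most $c$ is $\eta$-close to a point in the hull of the stored points of $\mathcal A_c$.

Merging preserves both properties, because sums of $\eta$-close points are $\eta$-close and the merged hull contains the sum of the two hulls. Applying $T_j$ at most doubles $\eta$, and it preserves membership in the hull by Lemma 2.1. Rounding adds $\epsilon$. Thus $\eta\le2^d\epsilon$ at the root.

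The ratio $W/(v_0+V)$ differs by a factor of at most $e^{2\eta}$ between $\eta$-close points. Its maximum over a sum of hulls is attained at a sum of stored points. The output therefore has profit at least $e^{-4\eta}Z^*\ge(1-2^{-b})Z^*$. □

## B. Proofs of Lemma 3.3 and Corollary 3.8

Let

$$\tau=11M\Delta,\qquad a=\frac{\tau^2-B}{M},\qquad v_0=3\tau-\frac B\tau,\qquad C=M+B .$$

Then $a\ge100M\Delta$ and $a\ge\tau$. The root has a single child nest, whose children are nests $1,\ldots,M$. All dissimilarity parameters equal $1/2$.

In this appendix, $(V,W)$ denotes the sum of the points $(V_g,W_g)$ of nests $1,\ldots,M$. For a nonempty assortment $S$,

$$f(S)=\frac{W}{h(V)}=1+\frac{\Psi(S)}{h(V)},\qquad\text{where}\quad h(V)=V+v_0\sqrt V,\quad\Psi(S)=W-h(V).$$

Note that $h(\tau^2)=4\tau^2-B$. Let $\theta_1=h'(\tau^2)=1+v_0/(2\tau)$ and $\theta_2=-h''(\tau^2)/2=v_0/(8\tau^3)$. For a small $\delta>0$ and $0\le c\le\Delta$, define

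$$\begin{aligned}V_g(c)&=a+c+\delta x_g(c),\\ W_g(c)&=3(a+c)+a+\delta\theta_1x_g(c)-\delta^2\theta_2y_g(c),\end{aligned}$$

and let $V_g(-1)=W_g(-1)=0$. Nest $g$ contains products $i=0,\ldots,\Delta$, with

$$v_{gi}=V_g(i)^2-V_g(i-1)^2,\qquad v_{gi}w_{gi}=V_g(i)W_g(i)-V_g(i-1)W_g(i-1).$$

Offering products $0,\ldots,c$ gives nest $g$ exactly the point $(V_g(c),W_g(c))$. We call an assortment *canonical* if it offers products $0,\ldots,c_g$ in each nest $g$, for some allocation $(c_g)$.

**Noncanonical assortments.** First let $\delta=0$. Product $0$ of each nest has $v=a^2$ and $vw=3v+a^2$. Product $i\ge1$ has $v=2a+2i-1$ and $vw=3v+a$. All profits lie in $[3,4]$. We claim that every nonempty, feasible, noncanonical $S$ has $\Psi(S)\le-1/(3a)$.

*Case 1: Some nest omits product $0$.* That nest has $V_g\le\sqrt{3a\Delta}\le0.18a$, and every nest has $V_g\le a+\Delta$. Hence $1\le V\le\tau^2-0.8a$, and $\sqrt V\le\tau-0.4a/\tau$. Since $W\le4V$,

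$$\Psi(S)\le\sqrt V\left(3\sqrt V-v_0\right)\le\frac{B-1.2a}{\tau}\le-1 .$$

*Case 2: Each nest $g$ offers product $0$ and $c_g$ other products.* Then $\sum_gc_g\le B$. The number $V_g^2-(a+c_g)^2$ is a nonnegative even integer, and it is zero only if the nest offers products $0,\ldots,c_g$. Thus $e_g=V_g-a-c_g$ is zero for such a nest, and is at least $1/(a+\Delta)\ge0.99/a$ otherwise. Moreover,

$$W_g=3V_g+\frac{a(a+c_g)}{V_g}\le3V_g+a-0.99e_g .$$

The function $D(V)=3V-h(V)$ satisfies $D(\tau^2)=-aM$. Its derivative lies in $[0.48,0.52]$ on the interval $[Ma,M(a+\Delta)]$. This interval contains $\tau^2$, $Ma+\sum_gc_g$, and $V=Ma+\sum_gc_g+\sum_ge_g$. Therefore,

$$\Psi(S)\le D(V)+aM-0.99\sum_ge_g\le-0.48\Big(B-\sum_gc_g\Big)-0.47\sum_ge_g .$$

The right side is at most $-1/(3a)$ unless $S$ is canonical, which proves the claim.

Now let $\delta>0$. The numbers $v_{gi}$ and $v_{gi}w_{gi}$ are polynomials of degree at most three in $\delta$, with coefficients bounded by a fixed power of $\tau K$. For small $\delta$, all weights and profits exceed one, so all square roots are taken of numbers that are at least one. The derivative of $\Psi(S)$ with respect to $\delta$ is thus bounded by a fixed power of $\tau K$, uniformly in $S$.

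We take $\delta=(\tau K)^{-\kappa_0}$ for a sufficiently large absolute integer constant $\kappa_0$. Every nonempty, feasible, noncanonical assortment then satisfies

$$\Psi(S)\le-\frac1{6a}\le-\theta_2\delta^2 . \tag{9}$$

**Canonical assortments.** Here $V=\tau^2+\delta X$ and $W=h(\tau^2)+\delta\theta_1X-\delta^2\theta_2Y$. Taylor's theorem gives, for $\kappa_0$ large enough,

$$\left|\Psi(S)+\theta_2\delta^2\left(Y-X^2\right)\right|\le(\delta MK)^3\le\frac{\theta_2\delta^2}{10}. \tag{10}$$

We have $h(V)\le5\tau^2$ for all assortments, and $h(V)\ge3\tau^2$ for canonical ones. A canonical assortment with gap zero therefore has $f(S)\ge1-\theta_2\delta^2/(30\tau^2)$. A positive gap is at least one, so by (9) and (10), every other feasible assortment has $f(S)\le1-\theta_2\delta^2/(6\tau^2)$. A precision $b=O(\log(\tau K))$ separates these two values. This proves Lemma 3.3. □

*Proof of Corollary 3.8.* Apply Theorem 3.2 and the construction above to a formula with $n$ variables and no clauses. Attach nests $1,\ldots,M$ directly to the root. There are at least $2^n$ canonical assortments with gap zero and distinct integer values of $X$. Let $S^*$ be one of them, with weight $V^*$, and set $\lambda=h'(V^*)$. For every nonempty $S$,

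$$W-\lambda V=\Psi(S)+\big(h(V)-\lambda V\big).$$

The term in parentheses is concave and is maximized at $V^*$. For small $\delta$, it is smaller by at least $0.9\,\theta_2\delta^2$ at any canonical assortment with a different value of $X$. By (9) and (10), $S^*$ beats all such assortments, and all nonempty noncanonical ones. It also beats the empty assortment, since its value is $\Psi(S^*)+v_0\sqrt{V^*}/2>0$.

The envelope therefore has a piece of slope $-V^*$ for each of these $2^n$ assortments. Since $N=O(2^{17n/r})$, the result follows. □
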